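# Critical Orders for Nonparametric Estimation of Conditional Rényi Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the orders α at which conditional Rényi information can be estimated consistently when the density is only known to be bounded and compactly supported. This is possible if and only if α ≤ 3/2. The nearest neighbor estimator of Póczos and Schneider, used without sample splitting, is consistent for all such densities exactly when 1/2 ≤ α ≤ 3/2. With splitting, it fails at α = 3/2. There is a second critical order, 5/3. Above it, every estimator that is consistent for continuous positive densities diverges along a subsequence for some continuous density that is conditionally independent.

## 1 Introduction

Conditional mutual information measures how much dependence between two random variables remains once a third is observed. Póczos and Schneider [2012] introduced a simple nearest neighbor estimator for its Rényi versions, and argued that the order α should be chosen to suit the application. Their consistency theorem treats all orders alike, but it requires the density to be bounded away from zero on its support. This excludes the normal distributions used in their simulations, and even a continuous density that vanishes at one point of its support.

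*The question of this paper* is which orders remain available without that lower bound, for their estimator and for any other. For unconditional Rényi information, every order remains available. Conditioning creates two thresholds, and neither depends on the dimensions. The table shows the answer for bounded densities on a cube. Its last column adds the assumption that $p(x,y|z)/(p(x|z)p(y|z))$ is bounded, which holds under conditional independence.

| Order | Bounded density | Bounded density and ratio |
|---|---|---|
| $0<\alpha<1/2$ | estimable, but their estimator fails | estimable |
| $1/2\le\alpha\le3/2$ | their estimator, unsplit, is consistent | the same |
| $3/2<\alpha\le5/3$ | **no consistent estimator** | estimable |
| $\alpha>5/3$ | **no consistent estimator** | **no consistent estimator** |

The negative entries concern convergence at a fixed density, so they rule out more than a uniform rate. The densities responsible are continuous, have convex support, vanish at a single point of it, and have arbitrarily small conditional information.

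Póczos and Schneider split the sample into four parts for their proof, and observed empirically that this seems unnecessary. We prove that it is unnecessary for $1/2\le\alpha\le3/2$, and that at $\alpha=3/2$ it destroys consistency.

Section 2 reviews earlier work. Sections 3 and 4 define the quantities and the estimators. Section 5 states all results and proves the positive ones. Section 6 constructs the counterexamples, and Section 7 concludes.

**Notation:** We write $w=[x;y;z]\in\mathbb R^d$, where $d=d_x+d_y+d_z$ and $d_x,d_y,d_z\ge1$. The first coordinate of $x$ is $x^1$. The closed ball is $\mathcal B(v,r)$, volume is $\mathcal V$, and $c_d$ is the volume of the unit ball. We use $\mathbb E[\xi;A]=\mathbb E[\xi1_A]$, and $\to_p$ for convergence in probability. The positive constants $c,C$ may change from line to line and never depend on the sample size.

## 2 Related work

Póczos and Schneider [2012] give an $L_2$ consistency theorem for the split estimator. It assumes that the density is uniformly continuous, bounded above and bounded away from zero on a finite union of bounded convex sets. Singh and Póczos [2014] and Kandasamy et al. [2015] obtain convergence rates for kernel estimators of closely related conditional quantities, assuming smoothness and lower bounds on the densities. Azadkia and Chatterjee [2021] need no such assumptions, but estimate a different measure of conditional dependence.

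For Rényi entropy, Penrose and Yukich [2011] proved consistency of the estimator of Leonenko et al. [2008] under moment conditions, with no lower bound on the density. Our moment bound for a single neighbor distance is essentially theirs, and we derive it from the cone argument of Stone [1977]. Here we must also control ratios of dependent distances, at exponents where the moment bounds leave no slack.

Shah and Peters [2020] showed that conditional independence cannot be tested with uniform level and nontrivial power. Sutherland [2026] proved that no test has both pointwise asymptotic level and pointwise consistency, even for bounded densities. Section 6.1 uses the scheme of that paper: rapid oscillation in $z$, followed by a diagonal construction over shrinking slabs. Hardness of testing does not imply hardness of estimation, since a test can be misled by arbitrarily weak dependence. Indeed, estimation is possible up to $\alpha=3/2$. Our contribution to this scheme is to find the exact orders above which oscillating bounded densities can imitate an unbounded amount of information.

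## 3 Conditional Rényi Information

Let $W=[X;Y;Z]$ have density $p$. Define the projections
$$\pi_1w=[x;y;z],\qquad \pi_2w=[x;z],\qquad \pi_3w=[y;z],\qquad \pi_4w=z.$$
Let $d_i$, $\mu_i$ and $p_i$ be the dimension, law and density of $\pi_iW$. When convenient, we regard $p_i$ as a function of $w$.

**Definition 1 (Conditional Rényi information).** *The dependence ratio is $\Lambda\doteq p_1p_4/(p_2p_3)$, with $\Lambda=0$ where $p=0$. For $\alpha>0$, $\alpha\ne1$,*
$$Q\doteq\mathbb E\big[\Lambda(W)^{\alpha-1}\big],\qquad I_\alpha(X,Y|Z)\doteq\frac{\log Q}{\alpha-1}.$$

This $Q$ is the quantity $Q_3$ of Póczos and Schneider [2012]. Under conditional independence, $\Lambda(W)=1$ almost surely.

**Definition 2 (Density classes).** *$\mathcal P$ is the set of bounded densities on $[0,1]^d$, and $\mathcal P_0\subset\mathcal P$ consists of those with essentially bounded $\Lambda$. The bounds may depend on the density and are unknown.*

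## 4 The Estimation Problem and the Estimators

Let $W_1,\dots,W_N$ be i.i.d. with density $p$. An estimator is a sequence of measurable functions of the sample. It is *consistent at $p$* if it converges in probability to $Q$. Consistent estimation of $I_\alpha$ is an equivalent problem.

**The nearest neighbor estimator.** Put $\gamma\doteq1-\alpha$ and fix an integer $k>|\gamma|$. Let $\mathcal J_1,\dots,\mathcal J_4\subset\{1,\dots,N\}$ be nonrandom index sets whose sizes tend to infinity. Let $\rho_{i,n}$ be the distance from $\pi_iW_n$ to its $k$th nearest neighbor in $\{\pi_iW_j\}_{j\in\mathcal J_i\setminus n}$. With $m_i\doteq|\mathcal J_i\setminus n|$, set
$$h_{i,n}\doteq c_{d_i}m_i\rho_{i,n}^{d_i},\qquad T_n\doteq\Big(\frac{h_{1,n}h_{4,n}}{h_{2,n}h_{3,n}}\Big)^{\gamma},\qquad \widehat Q\doteq\frac{B^2}N\sum_{n=1}^NT_n,$$
where $B=\Gamma(k)^2/(\Gamma(k+\gamma)\Gamma(k-\gamma))$.

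The estimator is *split* if the index sets are disjoint, and *unsplit* if each equals $\{1,\dots,N\}$. The sets are *balanced* if $\liminf|\mathcal J_i|/N>0$ for every $i$. Since $d_1+d_4=d_2+d_3$, neither $Q$ nor $\widehat Q$ changes when $W$ is translated or multiplied by a constant. The unit cube can therefore be replaced by any bounded set.

**A histogram estimator.** For $\alpha>1$, let $\hat p_i$ be the histogram of $p_i$ on the dyadic cubes of side $2^{-l}$, where $l=\lfloor(\log_2N)/(4d)\rfloor$. With $\eta\doteq N^{-1/12}$, set
$$\widetilde Q\doteq\int_{[0,1]^d}\frac{(\hat p_1-\eta)_+^{\alpha}\,(\hat p_4-\eta)_+^{\alpha-1}}{(\hat p_2+\eta)^{\alpha-1}(\hat p_3+\eta)^{\alpha-1}}\,\mathrm dw.\tag{1}$$

## 5 Consistency Results

**Theorem 3 ($L_1$ consistency of $\widehat Q$).** *In each of the following cases, $Q<\infty$ and $\mathbb E|\widehat Q-Q|\to0$.*

*(a) $1/2<\alpha<3/2$, the densities $p_1,\dots,p_4$ are bounded, and $\mathbb E\|W\|^\tau<\infty$ for some $\tau>2d|\gamma|/(1-2|\gamma|)$. The index sets and $k\ge1$ are arbitrary.*

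*(b) $\alpha\in\{1/2,3/2\}$, $p\in\mathcal P$, $k\ge2$, and the estimator is unsplit.*

Part (a) covers all of $\mathcal P$ and all nondegenerate normal distributions.

**Theorem 4 (Inconsistency of $\widehat Q$).** *Fix $k\ge1$ and balanced index sets. Suppose that (a) $0<\alpha<1/2$, or (b) $\alpha=3/2$ and the estimator is split. Then $\widehat Q$ is inconsistent at some $p\in\mathcal P$.*

Let $\mathcal C$ be the pyramid in which $0\le z^1\le1$ and every other coordinate lies in $[0,z^1]$. Continuous positive densities on $\mathcal C$ satisfy all the assumptions of Póczos and Schneider [2012].

**Theorem 5 (Inconsistency of every estimator).** *Let $\alpha>3/2$ and $\epsilon>0$. Suppose $\check Q_N$ is consistent at every continuous positive density on $\mathcal C$. Then there are a continuous density $p$ on $\mathcal C$, positive except at the origin, and sample sizes $N_j\to\infty$ such that*
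$$Q\le1+\epsilon\qquad\text{and}\qquad\check Q_{N_j}\to_p\infty .$$
*If $\alpha>5/3$, then $p$ can be chosen so that $X$ and $Y$ are independent given $Z$.*

**Theorem 6 (Consistency of $\widetilde Q$).** *If $1<\alpha\le5/3$ and $p\in\mathcal P_0$, then $\widetilde Q\to Q$ almost surely. If $Z$ is absent and the factor containing $\hat p_4$ is omitted, this holds for every $\alpha>1$ and every density on the cube.*

**Corollary 7 (The critical orders).** *Let $\alpha>0$, $\alpha\ne1$.*

*(a) Some estimator is consistent at every $p\in\mathcal P$ with $I_\alpha<\infty$ if and only if $\alpha\le3/2$.*

*(b) Some estimator is consistent at every $p\in\mathcal P_0$ if and only if $\alpha\le5/3$.*

### 5.1 Proof of Theorem 3

We first show that the four neighbor distances are asymptotically independent, however the index sets overlap. It then remains to prove uniform integrability of $T_n$. A moment bound gives this for $|\gamma|<1/2$. The endpoints need one more fact, which holds only without splitting: dropping coordinates cannot increase a neighbor distance. Throughout, $M$ is an upper bound for $p_1,\dots,p_4$.

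Let $\xi_1,\dots,\xi_4$ be independent Gamma$(k,1)$ variables, independent of $W$, and put
$$T_\infty\doteq\Big(\frac{\xi_1\xi_4}{\xi_2\xi_3}\Big)^\gamma\Lambda(W)^{-\gamma}.$$
Then $B^2\,\mathbb ET_\infty=Q$.

**Lemma 8.** *Suppose the $p_i$ are bounded. For arbitrary index sets and every $R>0$,*
$$\frac1N\sum_n\min(T_n,R)\to\mathbb E\min(T_\infty,R)\quad\text{in }L_2 .$$

*Proof.* It suffices to show that along any sequence of pairs $n\ne n'$, the pair $(T_n,T_{n'})$ converges in distribution to two independent copies of $T_\infty$. The means and covariances of the truncated terms then converge uniformly over pairs.

Condition on $W_n=w$ and $W_{n'}=w'$. Almost surely $z\ne z'$, and each projection of $w$ and $w'$ is a Lebesgue point where the corresponding density is positive. Fix $t_i>0$, define $r_i$ by $c_{d_i}m_ir_i^{d_i}=t_i$, and let $A_i=\pi_i^{-1}\mathcal B(\pi_iw,r_i)$. Define $A_i'$ in the same way from $w'$ and $t_i'>0$. Every projection retains $z$, so for large $N$ each $A_i$ is disjoint from each $A_l'$.

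Count the indices $j\in\mathcal J_i\setminus\{n,n'\}$ with $W_j\in A_i$, and those with $W_j\in A_i'$. These eight counts have means tending to $t_ip_i(w)$ and $t_i'p_i(w')$.

For $i\ne l$, order the pair so that $\pi_l$ retains a coordinate that $\pi_i$ drops. The coordinates retained by at least one of them are those of some $\pi_e$ with $d_e>d_i$. The expected number of indices counted for both $A_i$ and $A_l$ is thus at most
$$m_i\,\mathbb P(W\in A_i\cap A_l)\le Mt_i(2r_l)^{d_e-d_i}\to0 .$$
The same holds at $w'$.

The vector of counts is therefore a sum of independent vectors in $\{0,1\}^8$, each nonzero with uniformly vanishing probability, and the expected number of them with two or more ones tends to zero. Taking the logarithm of the joint generating function shows that the counts converge to independent Poisson variables. Finally, $h_{i,n}>t_i$ exactly when the count for $A_i$ is below $k$. Hence the eight variables $h_{i,n},h_{i,n'}$ converge to independent variables with the laws of $\xi_i/p_i(w)$ and $\xi_i/p_i(w')$. Integrating over $w,w'$ finishes the proof. ∎

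From now on we drop the index $n$. Fix $a\ne b$ in $\{1,2,3,4\}$, put $U=\pi_aW_n$, and take $N$ so large that $m_a\ge2k$. Let $\rho^-\ge\rho_a$ be the $k$th neighbor distance of $U$ after $k$ fixed indices are deleted from $\mathcal J_a\setminus n$. We use two inequalities.

The first is
$$m_a\,\mathbb P(\|U-v\|<\rho^-)\le C\qquad\text{for all }v\in\mathbb R^{d_a}.\tag{2}$$
To see this, cover $\mathbb R^{d_a}$ by finitely many cones with apex $v$ and angular diameter at most $\pi/3$. A point with $k$ others of its cone nearer to $v$ has $k$th neighbor distance at most its distance to $v$. So among the $m_a-k+1$ points involved, at most $k$ per cone have $v$ in their open neighbor ball. Exchangeability gives (2).

For the second, let $\phi\ge0$ be nondecreasing and let $c_{d_b}m_br^{d_b}=t$. Then
$$\mathbb E[\phi(\rho_a);\,h_b\le t\mid W_n=w]\le\big(m_b\,\mu_b(\mathcal B(\pi_bw,r))\big)^k\;\mathbb E[\phi(\rho^-)\mid W_n=w].\tag{3}$$
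Indeed, $h_b\le t$ means that some $k$ of the $m_b$ points fall in this ball. Take a union bound over the $k$-sets. Deleting a given set from $\mathcal J_a$, with further indices if needed to make $k$ deletions, can only increase $\rho_a$. It also makes the distance independent of the points in that set. This proves (3). Its first factor is at most $(Mt)^k$.

**Lemma 9.** *Suppose either that $0<s<1$, the $p_i$ are bounded and $\mathbb E\|W\|^\tau<\infty$ for some $\tau>ds/(1-s)$, or that $s=1$, $k\ge2$ and $p\in\mathcal P$. Then, for $0<\epsilon\le1$,*
$$\mathbb Eh_a^s\le C,\qquad \mathbb E[(h_a/h_b)^s;\,h_b\le\epsilon]\le C\epsilon^{k-s},\qquad\mathbb E(h_a/h_b)^s\le C .$$

*Proof.* Put $D=\|U\|+\rho^-$ and
$$h^-=m_a\int1\{\|U-v\|<\rho^-\}\,\mathrm dv\ \ge h_a .$$
By (2), $\mathbb E[h^-;D\le R]\le CR^{d}$ for $R\ge1$. If the support is bounded, so is $D$, and $\mathbb Eh^-\le C$.

In the first case, $D$ is at most $2\|W_n\|$ plus the norms of $k$ fixed sample points, so $\mathbb ED^\tau\le C$. Hölder's inequality gives
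$$\mathbb E[(h^-)^s;\,2^{l-1}<D\le2^l]\le C\,2^{l(ds-\tau(1-s))},$$
which is summable over $l\ge1$. In both cases, therefore, $\mathbb E(h^-)^s\le C$.

By (3), the event $\{2^{-l-1}\epsilon<h_b\le2^{-l}\epsilon\}$ contributes at most $C(2^{-l}\epsilon)^{k-s}$ to $\mathbb E(h_a/h_b)^s$. Summing over $l\ge0$ proves the second bound. The third follows from the first two with $\epsilon=1$. ∎

**Lemma 10.** *Let $p\in\mathcal P$ and $k\ge2$, and let the estimator be unsplit. If $(a,b)$ is $(2,1)$ or $(4,2)$, then $h_a/h_b$ is uniformly integrable as $N\to\infty$.*

*Proof.* For $0<\epsilon\le1\le t$ and $R>0$,
$$\frac{h_a}{h_b}\le\frac R\epsilon+\frac{h_a}t+\frac{h_a}{h_b}1\{h_b\le\epsilon\}+\frac{h_a}\epsilon1\{h_a>R,\ h_b\le t\}.$$
By Lemma 9, the two middle terms have means at most $C/t$ and $C\epsilon$. It is enough to prove, for fixed $t$, that
$$\lim_{R\to\infty}\limsup_{N\to\infty}\mathbb E[h_a;\,h_a>R,\ h_b\le t]=0 .$$
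With $m=N-1$, this expectation equals $\int\psi(v)\,\mathrm dv$, where
$$\psi(v)=m\,\mathbb P(\|U-v\|<\rho_a,\ h_a>R,\ h_b\le t).$$
By (2), $\psi\le C$, and $\psi$ vanishes outside a fixed bounded set. By the reverse Fatou lemma, we need only show that $\lim_R\limsup_N\psi(v)=0$ for almost every $v$. Let $S=\{p_a>0\}$. Almost every $v$ falls under one of two cases.

*Case 1: $v\in S$ is a Lebesgue point of $p_a$.* There is a $\delta>0$ such that every ball of radius at most $\delta$ containing $v$ has mass at least $p_a(v)/2$ times its volume. A larger ball containing $v$ contains such a ball of radius $\delta$, so its mass is bounded below.

Given $U=u$, put $\sigma=mc_{d_a}\|u-v\|^{d_a}$. The closed ball around $u$ of volume $\max(\sigma,R)/m$ contains $v$. On the event defining $\psi$, it holds fewer than $k$ of the other $m$ points. We use the bound
$$\mathbb P(\mathrm{Bin}(m,\theta)<k)\le2^k\,\mathbb E\,2^{-\mathrm{Bin}(m,\theta)}\le2^ke^{-m\theta/2}.\tag{4}$$
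Integrating over $u$ and using $p_a\le M$ gives
$$\psi(v)\le2^kM\int_0^\infty e^{-p_a(v)\max(\sigma,R)/4}\,\mathrm d\sigma+2^kme^{-cm},$$
with $c=c(v)>0$. This has the required limit.

*Case 2: $S$ has Lebesgue density zero at $v$.* Define $r$ by $c_{d_b}mr^{d_b}=t$. Both distances use the same points, and $\pi_a$ drops coordinates of $\pi_b$. Hence $\rho_a\le\rho_b$, and the event defining $\psi$ forces $\|U-v\|<r$.

The density $p_b$ vanishes almost everywhere over the complement of $S$. So, uniformly over $w$ with $\|\pi_aw-v\|<r$,
$$m\,\mu_b(\mathcal B(\pi_bw,r))\le mM(2r)^{d_b-d_a}\,\mathcal V(S\cap\mathcal B(v,2r))=o(mr^{d_b})=o(1).$$
Apply (3) with $\phi(\rho)=1\{\rho>\|\pi_aw-v\|\}$, and then (2). This gives $\psi(v)\to0$. ∎

*Proof of Theorem 3.* In case (a), choose $s\in(2|\gamma|,1)$ with $\tau>ds/(1-s)$. Then $T_n^{s/(2|\gamma|)}$ is the geometric mean of two variables of the form $(h_a/h_b)^s$. Its mean is bounded by Lemma 9, so $T_n$ is uniformly integrable.

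In case (b),
$$T_n=\Big(\frac{h_2}{h_1}\cdot\frac{h_3}{h_4}\Big)^{1/2}\ \text{ if }\alpha=\tfrac32,\qquad T_n=\Big(\frac{h_4}{h_2}\cdot\frac{h_1}{h_3}\Big)^{1/2}\ \text{ if }\alpha=\tfrac12 .$$
In each product, the first ratio is uniformly integrable by Lemma 10 and the second has bounded mean by Lemma 9. The Cauchy–Schwarz inequality makes $T_n$ uniformly integrable.

In both cases, letting $R\to\infty$ in Lemma 8 gives $\mathbb ET_\infty<\infty$ and $N^{-1}\sum_nT_n\to\mathbb ET_\infty$ in $L_1$. ∎

### 5.2 Proofs of Theorem 6 and Corollary 7

*Proof of Theorem 6.* A bar denotes the average over each histogram cell. Put $\beta=\alpha-1$, and let $F_N$ be the integrand in (1). Each histogram has at most $N^{1/4}$ cells. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely all cell frequencies are eventually within $N^{-1/3}$ of their means. Then $|\hat p_i-\bar p_i|\le\eta$, and
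$$F_N\le\bar p_1^{\,1+\beta}\,\bar p_4^{\,\beta}/(\bar p_2\bar p_3)^\beta,\tag{5}$$
where $0/0=0$. By martingale convergence, $F_N\to p\Lambda^\beta$ almost everywhere on $\{p>0\}$.

Let $G=p_1^3/(p_2p_3)$. It is integrable, because $G=\Lambda p_1^2/p_4\le Cp_1/p_4$ and $\int p_1/p_4\le1$. Hölder's inequality on each cell gives $\bar p_1^{\,3}\le\bar G\bar p_2\bar p_3$. So (5) implies
$$F_N\le M^\beta\,\bar G^{\beta/2}\,(\bar p_1/\bar p_2)^{\beta/2}\,(\bar p_1/\bar p_3)^{\beta/2}\,\bar p_1^{\,1-3\beta/2}.$$
The last four exponents sum to one, and they are nonnegative precisely because $\alpha\le5/3$. The functions $\bar p_1/\bar p_2$, $\bar p_1/\bar p_3$ and $\bar p_1$ have integrals at most one. For every measurable $E\subset[0,1]^d$, Hölder's inequality now yields
$$\int_EF_N\le M^\beta\Big(\int_E\bar G\Big)^{\beta/2}.$$
Since $\bar G\to G$ in $L_1$, the $F_N$ are uniformly integrable, and their integrals over $\{p=0\}$ tend to zero. Vitali's theorem gives $\widetilde Q\to Q$.

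If $Z$ is absent, the right side of (5) has integral at most $Q$. This is the data processing inequality: applying one Markov kernel to two laws cannot increase their Rényi divergence [van Erven and Harremoës, 2014]. Fatou's lemma gives $\liminf\widetilde Q\ge Q$. ∎

*Proof of Corollary 7.* For $\alpha\ge1/2$, existence follows from Theorems 3 and 6. For $\alpha<1/2$ we use a continuity argument, in the spirit of Lauritzen [2024]. Write $Q=\int p^\alpha(p^*)^{1-\alpha}$ with $p^*=p_2p_3/p_4$. For another density $p'$, the triangle inequality gives
$$\|p^*-p'^*\|_1\le\sum_{i=2}^4\|p_i-p_i'\|_1\le3\|p-p'\|_1 .$$
By Hölder's inequality, $|Q-Q'|\le\|p-p'\|_1^\alpha+(3\|p-p'\|_1)^{1-\alpha}$. Plugging in the $L_1$ consistent histogram $\hat p_1$ is therefore consistent.

Nonexistence in (a) is Theorem 5. For (b), a continuous positive density on $\mathcal C$ satisfies $p_4\le C(z^1)^{d_x+d_y}$, $p_2\ge c(z^1)^{d_y}$ and $p_3\ge c(z^1)^{d_x}$ there, so it belongs to $\mathcal P_0$. So does the conditionally independent density of Theorem 5. ∎

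## 6 Counterexamples

### 6.1 Proof of Theorem 5

If a density switches rapidly between several $(x,y)$ profiles as $z$ varies, a sample of fixed size sees only their average. We need bounded profiles with little information whose average has a great deal.

For a function $f\ge0$ on $[0,1]^2$ with marginals $f_X,f_Y$ and mass $\mu$, define
$$q(f)\doteq\mu^{\alpha-1}\iint f^\alpha(f_Xf_Y)^{1-\alpha}.$$
This functional is homogeneous of degree one. It equals $\mu$ when $f$ is a product of a function of $x$ and a function of $y$.

**Lemma 11.** *Let $\alpha>3/2$ and $R>0$. There are continuous functions $f_1,\dots,f_{2L}:[0,1]^2\to(0,1]$ with $q(f_l)\le1$ whose average $\bar f$ satisfies $q(\bar f)>R$. If $\alpha>5/3$, every $f_l$ can be taken to be a product.*

*Proof.* Suppose $f$ is constant on each of several squares and zero elsewhere, and that the projections of the squares on each axis do not overlap. If the squares carry masses $\theta_i$, then $q(f)=\mu^{\alpha-1}\sum_i\theta_i^{2-\alpha}$.

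Place $gL$ squares of side $1/(2gL)$ along the diagonal of $[0,1/2]^2$, and divide them into $L$ groups of $g$. Let $f_1,\dots,f_L$ be the indicators of the groups. Let each of the remaining $L$ functions be the indicator of $[1/2,1]^2$. Then $q(f_l)$ is either $g^{\alpha-2}/(4L^2)$ or $1/4$.

The average has mass at least $1/8$, and gives mass $1/(8g^2L^3)$ to each small square. Hence
$$q(\bar f)\ge\tfrac18\,g^{2\alpha-3}L^{3\alpha-5}.\tag{6}$$
Both critical orders appear in (6). For $3/2<\alpha\le5/3$, take $L=1$ and $g$ large. For $\alpha>5/3$, take $g=1$ and $L$ large, so that each $f_l$ is a product.

Finally, convolve each coordinate with a narrow Gaussian modulo one. The functions become continuous and positive, stay at most one, and remain products if they were products. By data processing, $q(f_l)$ does not increase. As the width tends to zero, the smoothed average and its marginals converge almost everywhere. By Fatou's lemma, $q(\bar f)>R$ persists for a small enough width. ∎

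Write $\zeta=z^1$. A family of profiles $(\varphi_\zeta)_{0<\zeta\le1}$ defines a function $u(w)=\varphi_\zeta(x^1/\zeta,y^1/\zeta)$ on $\mathcal C$. The density $u/\|u\|_1$ has
$$Q=\frac1{\|u\|_1}\int_0^1q(\varphi_\zeta)\,\zeta^{d-1}\,\mathrm d\zeta .\tag{7}$$
It is conditionally independent if every profile is a product.

All our functions $u$ will take values in $[0,1]$ and equal one on $\{\zeta\ge1/2\}$, so that $1/(2d)\le\|u\|_1\le1$. If two of them agree on $\{\zeta\ge b\}$, the laws of their samples of size $N$ differ in total variation by at most $2dNb$.

Start from $u_0\equiv1$, $b_0=2$ and $N_0=1$. Suppose $u_{j-1}$ is continuous and positive, and equals $2^{1-j}$ on $\{\zeta\le b_{j-1}/4\}$. Choose $b=b_j>0$ with
$$b_j\le b_{j-1}/4,\qquad2dN_{j-1}b_j\le2^{-j},\qquad4db_j\le\epsilon .\tag{8}$$
We modify $u_{j-1}$ only on $\{\zeta\le b\}$. For $\zeta\le b/4$, make it equal to $2^{-j}$. On $[b/2,b]$, let it rise linearly in $\zeta$ from $2^{-j}$ to $2^{1-j}$. We fill the interval $J=[b/4,b/2]$ in two steps.

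*Step 1: the averaged density.* Take the functions of Lemma 11 for an $R$ with $2^{-j}R(b/8)(b/4)^{d-1}>j+1$. They are bounded away from zero, so some $H\ge1$ bounds $q(f_l^{\,t})$ for all $l$ and all powers $t\in[0,1]$. Let $\chi:J\to[0,1]$ be continuous, zero at the endpoints, and equal to one outside a set of length $b/(8H)$. Define $\bar u$ by
$$\varphi_\zeta=\frac{2^{-j}}{2L}\sum_lf_l^{\,\chi(\zeta)},\qquad\zeta\in J .$$
Then $\bar u$ is continuous and positive, and by (7) its density has $Q>j+1$. By the assumed consistency, there is an $N_j>N_{j-1}$ such that under this density
$$\mathbb P(\check Q_{N_j}>j)>1-2^{-j}.\tag{9}$$

*Step 2: the oscillating density.* Cut $J$ into $\nu$ equal intervals, labeled cyclically by $1,\dots,2L$. Let $\chi_\nu:J\to[0,1]$ be continuous, zero at the cut points, and equal to one outside a set of length at most $1/\nu$. Define $u^{(\nu)}$ by taking
$$\varphi_\zeta=2^{-j}f_l^{\,\chi(\zeta)\chi_\nu(\zeta)}$$
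on the intervals labeled $l$. This function is continuous and positive.

As $\nu\to\infty$, each label occupies a limiting fraction $1/(2L)$ of every subinterval of $J$. Hence $\int_Eu^{(\nu)}\to\int_E\bar u$ for every measurable $E$. The $N_j$-fold products then have convergent integrals over all boxes. Since they are uniformly bounded, this extends to all measurable sets (compare Sutherland [2026, Lemma 4.2]).

We can thus fix $\nu\ge8H/b$ so large that (9) also holds under $u^{(\nu)}/\|u^{(\nu)}\|_1$. Put $u_j=u^{(\nu)}$. Its new profiles have $q\le1$, except on a set of length at most $b/(4H)$, where $q\le H$. This completes the induction.

Let $u=\lim_ju_j$ and $p=u/\|u\|_1$. We have $u=u_j$ on $\{\zeta\ge b_{j+1}\}$ and $u\le2^{1-j}$ on $\{\zeta\le b_j\}$. So $p$ is continuous on $\mathcal C$ and vanishes only at the origin. By (8) and (9), under $p$,
$$\mathbb P(\check Q_{N_j}>j)\ge1-2^{-j}-2^{-j-1}.$$
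The integral in (7) is at most $\|u\|_1+b_1+\sum_jb_j/4\le\|u\|_1+2b_1$. Therefore $Q\le1+4db_1\le1+\epsilon$. If $\alpha>5/3$, every profile of $u$ is a constant times a power of a product, so $p$ is conditionally independent. ∎

### 6.2 Proof of Theorem 4

Both examples are supported in $[0,3]^d$, which suffices by rescaling. We use the following counting fact. Let $A$ have probability $\theta\ge1/N$, and let the events $E_n\subset\{W_n\in A\}$ each have probability at least $\kappa\theta$. The number that occur has mean at least $\kappa N\theta$ and second moment at most $2(N\theta)^2$. By the Paley–Zygmund inequality,
$$\mathbb P(\text{at least }\kappa N\theta/2\text{ of the }E_n\text{ occur})\ge\kappa^2/8 .\tag{10}$$

**(a) Orders below 1/2.** Since $\gamma>1/2$, we can choose $\omega_j\in(0,1]$ with $4^{-j}\omega_j^{1-2\gamma}\to\infty$. For $j\ge1$, cut the slab
$$\mathcal S_j=\{z\in[0,1]^{d_z}:4^{-j}\le z^1\le2\cdot4^{-j}\}$$
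along $z^1$ into an even number of slices of width $\ell_j$. Call the slices heavy and light in alternation. Put
$$\Omega_0=[0,1]^{d_x+d_y},\qquad\Omega_1=\big([0,1]^{d_x}\times[2,3]^{d_y}\big)\cup\big([2,3]^{d_x}\times[0,1]^{d_y}\big).$$
Let $p$ be proportional to $1$ on $\Omega_1$ times the heavy slices, to $\omega_j$ on $\Omega_0$ times the light slices of $\mathcal S_j$, and to zero elsewhere. The normalizing factor lies in $[2,3]$.

Fix a small $t>0$. Take $N=N_j$ very large, and $\ell_j$ within a factor of two of $N^{-1/(d_z+1/2)}$. Let $A$ be $\Omega_0$ times the middle halves of the light slices of $\mathcal S_j$. Condition on $W_n=w\in A$.

For $i=1,4$, consider the ball around $\pi_iw$ of volume $t/(\omega_jm_i)$. Once $N_j$ is large, its radius is below $4^{-j}/2$ if $i=1$, and below $\ell_j/4$ if $i=4$. So $p_i\le3\omega_j$ on this ball, and $h_i\le t/\omega_j$ has probability at most $3t$.

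For $i=2,3$, the ball around $\pi_iw$ of volume $1/(tm_i)$ has radius much larger than $\ell_j$ and much smaller than $4^{-j}$. A fraction of it, bounded below in terms of $d$ alone, therefore lies in the unit cube over heavy slices, where $p_i\ge2$. By (4), $h_i>1/t$ has probability at most $2^ke^{-c/t}$.

Choose $t$, independently of $j$, so that these four probabilities sum to at most $1/2$. With conditional probability at least $1/2$, we then have $T_n\ge(t^4/\omega_j^2)^\gamma$. The set $A$ has probability at least $c4^{-j}\omega_j$. By (10), with probability at least $1/32$,
$$\widehat Q\ge c\,4^{-j}\omega_j^{1-2\gamma}.$$
This bound tends to infinity, whereas $Q\le1$.

**(b) Splitting at order 3/2.** Let $p$ be uniform on the union of $[2,3]^{d_x+d_y}\times[0,1]^{d_z}$ and a family of small closed cubes in $[0,1]^d$. Generation $j$ consists of $K_j$ cubes of volume $1/N_j$. For $i=2,3$, its projection under $\pi_i$ will have volume at most $2^{-j}/8$. Put $N_0=1$.

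Given the earlier generations, define $r_2,r_3$ by $c_{d_i}r_i^{d_i}=1/(8K_j)$. Take $K_j\ge2$ so large that $r_i\le1$ and the $r_i$-neighborhood of the earlier projections has volume below $1/4$.

Choose $K_j$ centers in $(0,1)^d$ one at a time. For both $i=2,3$, require the projection of each to lie farther than $r_i$ from the projections of the earlier centers and generations. This is possible because the forbidden volume is at most $2(1/4+1/8)<1$. Then take $N_j$ so large that the cubes lie in $[0,1]^d$, have diameter at most $\min(r_2,r_3)/4$, meet the condition on projections, and satisfy $K_j/N_j\le2^{-j}/N_{j-1}$. The height of $p$ lies in $[1/2,1]$.

Let $N=N_j$, and let $A$ be the union of the cubes of generation $j$. Define $E_n$ as the event that $W_n\in A$ and

- its cube contains at least $k$ points indexed by $\mathcal J_1\setminus n$;
- its cube contains no point indexed by $(\mathcal J_2\cup\mathcal J_3)\setminus n$;
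- $h_4\le1$.

Given $W_n$, these three requirements are independent, because the index sets are disjoint. Each has probability bounded below, since the sets are balanced, the cube has mass between $1/(2N)$ and $1/N$, and $p_4\ge1/2$ on $[0,1]^{d_z}$. By (10), at least $cK_j$ of the $E_n$ occur with probability bounded below.

Except with probability $2^{-j}$, the sample misses all later generations. In that case $E_n$ implies $h_1\le C$ and $\rho_i\ge r_i/2$ for $i=2,3$. Hence $T_n\ge cN/K_j$, and $N/K_j\to\infty$.

There is therefore a $c_0>0$ such that, for every fixed $R$ and all large $j$,
$$\mathbb P\Big(\frac{B^2}N\sum_n(T_n-R)_+\ge c_0\Big)\ge c_0 .$$
By Theorem 3(b), $Q$ is finite. Choose $R$ with $B^2\,\mathbb E\min(T_\infty,R)>Q-c_0/2$. Lemma 8 now gives $\liminf_j\mathbb P(\widehat Q>Q+c_0/2)\ge c_0$. ∎

## 7 Discussion and Conclusion

Without a lower bound on the density, the choice of α decides whether conditional Rényi information can be estimated at all. For $1/2\le\alpha\le3/2$, the unsplit nearest neighbor estimator with $k=2$ is consistent for every bounded, compactly supported density. It needs no continuity and no condition on the shape of the support. No estimator has this property above $3/2$. Above $5/3$, the failure can take the form of unbounded apparent dependence between conditionally independent variables.

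Some questions remain. Theorem 3 gives convergence in $L_1$, and we have not examined $L_2$ convergence under the same assumptions. We have not settled the case $k=1$ at the two endpoints, or the split estimator at $\alpha=1/2$. It would also be useful to know how the critical orders change when the density is only assumed to lie in some $L_r$ space.
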